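# The Error of Sparse Code Shrinkage: A Simple Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse code shrinkage removes gaussian noise from nongaussian data by maximum likelihood estimation. It rests on a theorem of Hyvärinen (1999): for small noise variance $\sigma^2$, the mean-square error is $\sigma^2-\sigma^4I_F+o(\sigma^4)$, where $I_F$ is the Fisher information of the clean data. We prove this theorem without Taylor expansions or second derivatives. One integration by parts and the completion of a square give the error exactly, and monotonicity of the score function shows that the square is negligible. The proof holds in every dimension, for every convex and differentiable negative log-density with finite Fisher information. A small modification covers the nonsmooth and nonconvex models used in sparse coding.

## 1 Introduction

Sparse code shrinkage (Hyvärinen, 1999) is a denoising method that expresses data in a sparse basis and shrinks the coefficients toward zero. Its basic step is to estimate a random variable or vector $s$ from

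$$y=s+\nu, \tag{1}$$

where $\nu$ is zero-mean gaussian noise of covariance $\sigma^2\mathbf I$, independent of $s$. The main theorem of that paper says that, for weak noise, the reduction in error is proportional to the Fisher information of $s$. The criterion for choosing the basis is derived from this result.

The original derivation expands the estimator, expands the score function, and identifies the expected Hessian of the negative log-density with the Fisher information. This calculation is formal. The hypotheses provide no Hessian, and the discarded remainders need not have finite expectations.

In this paper, we avoid both expansions by comparing the score at the estimate with the score at the clean signal. The $o(\sigma^4)$ term is *exactly* $\sigma^4$ times the mean square of their difference. It only remains to show that this mean square tends to zero, and no rate is needed.

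Section 2 states the results, Section 3 compares the argument with earlier ones, and Section 4 concludes. The complete proof of the main theorem is in Appendix A, and its extension to sparse densities is in Appendix B.

The integration by parts is classical (Stam, 1959; Blachman, 1965). The resulting error identity is, in trace form, a known relation between two score matching losses (De Bortoli et al., 2024). We prove both below. Our contribution is to apply them to this theorem and to give a short bound on the remainder.

## 2 Error of Maximum Likelihood Denoising

### 2.1 The result in one dimension

Let $s$ have density $p=e^{-f}$, where $f:\mathbb R\to\mathbb R$ is convex and differentiable. We call $f'$ the score function, and $I_F(s)=E\{f'(s)^2\}$ is the Fisher information. The maximum likelihood (or maximum a posteriori) estimator is

$$\hat s=\arg\min_x\ \frac{1}{2\sigma^2}\|y-x\|^2+f(x). \tag{2}$$

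The objective is strongly convex, so the minimizer exists, is unique, and depends continuously on $y$.

**Theorem 1** *If $I_F(s)$ is finite, then as $\sigma\to0$,*

$$E\{(\hat s-s)^2\}=\sigma^2[1-\sigma^2I_F(s)]+o(\sigma^4). \tag{3}$$

This is Theorem 1 of Hyvärinen (1999), with strict convexity relaxed to convexity. Finiteness of $I_F(s)$ is implicit there, since (3) has no meaning otherwise.

### 2.2 The result in several dimensions

For $s\in\mathbb R^n$, the estimator is again given by (2). It solves

$$\hat s+\sigma^2\nabla f(\hat s)=y, \tag{4}$$

and the Fisher information is the matrix $I_F(s)=E\{\nabla f(s)\nabla f(s)^T\}$. The following is Hyvärinen's Theorem 2, with the remainder made explicit.

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $E\{\|\nabla f(s)\|^2\}<\infty$. Put $d=\nabla f(\hat s)-\nabla f(s)$. For every $\sigma>0$,*

$$E\{(\hat s-s)(\hat s-s)^T\}=\sigma^2\mathbf I-\sigma^4I_F(s)+\sigma^4E\{dd^T\}. \tag{5}$$

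*Moreover, $E\{\|d\|^2\}\to0$ as $\sigma\to0$, and therefore*

$$E\{(\hat s-s)(\hat s-s)^T\}=\sigma^2[\mathbf I-\sigma^2I_F(s)]+o(\sigma^4). \tag{6}$$

The proof is in Appendix A. Its derivation of (5) applies to any estimator $\tilde s(y)$ of finite mean-square error, with $d=(y-\tilde s)/\sigma^2-\nabla f(s)$. Since $E\{dd^T\}$ is positive semidefinite, we also obtain:

**Corollary 1** *Under the assumptions of Theorem 2, the mean-square error of $\hat s$ is within $o(\sigma^4)$ of the minimum over all estimators.*

### 2.3 Extension to sparse densities

Up to additive constants, the three density models in Hyvärinen (1999) have

$$f(x)=\sqrt2\,|x|,\qquad f(x)=ax^2/2+b|x|,\qquad f(x)=(\alpha+3)\log(c+|x|),$$

with positive parameters. All three have finite Fisher information, but none is differentiable at zero, and the last is not convex. The following theorem, proved in Appendix B, covers them with $\lambda=0$, $\lambda=0$ and $\lambda=(\alpha+3)/c^2$, respectively.

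**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R$ be such that $f(x)+\lambda\|x\|^2/2$ is convex for some $\lambda\ge0$. If its gradient, which exists almost everywhere, satisfies $E\{\|\nabla f(s)\|^2\}<\infty$, then the estimator (2) satisfies (6).*

## 3 Discussion

### 3.1 Comparison with the Taylor expansion

The derivation in Hyvärinen (1999) uses three relations:

$$\hat s=y-\sigma^2\nabla f(y)+O(\sigma^4),\qquad \nabla f(y)\approx\nabla f(s)+\nabla^2f(s)\nu,\qquad E\{\nabla^2f(s)\}=I_F(s).$$

It is shorter in print than Appendix A because it does not estimate the remainders. We know of no earlier complete proof under the stated hypotheses. The two arguments differ as follows.

1. *Second derivatives disappear.* The third relation can fail for the pointwise Hessian. Take $f'(x)=x+C(x)$, where $C$ is the Cantor distribution function. Then $f$ is strictly convex and differentiable, and $f''=1$ almost everywhere, but $I_F(s)=1+\int p\,dC>1$. Our proof treats this density like any other.

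2. *No growth condition is needed.* Take $f(x)=\exp(x^4)+\text{const}$, which is smooth and strictly convex, with finite Fisher information. The density of $y$ is bounded below by a multiple of a gaussian density, so $E\{|f'(y)|\}=\infty$. The remainder in the first relation is thus not integrable for any $\sigma>0$. Our proof works with $f'(\hat s)$, which is always square integrable.

3. *There is only one remainder.* If one adds the smoothness that would make the Taylor argument routine, this remainder takes one line. Indeed, if $\nabla f$ is $L$-Lipschitz, then (4) gives
$$\|d\|\le L\|\hat s-s\|\le L\|\nu-\sigma^2\nabla f(s)\|+L\sigma^2\|d\|,$$
so $E\{\|d\|^2\}=O(\sigma^2)$. The cutoff in Appendix A serves only to dispense with such assumptions.

### 3.2 Connection to score matching and the posterior mean

Hyvärinen (2008) related the small-noise error caused by an imperfect prior to the score matching objective. Vincent (2011) connected denoising exactly to matching the score of the noisy density. De Bortoli et al. (2024, Section 2) give the corresponding relation for the clean score, which for gaussian noise is the trace of (5) for a general estimator.

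For the posterior mean, the analogue of (3) is known through Brown's identity (Brown, 1971; Wu and Verdú, 2011). This bounds the error of (2) from below, whereas the difficulty in Theorem 2 is the upper bound. Liang et al. (2026) compare the posterior mean with maximum a posteriori estimation at small noise for smooth priors.

The two inequalities we draw from convexity are standard properties of proximal maps (Moreau, 1965). Darbon and Langlois (2021) use monotonicity under the posterior to bound the posterior variance and the distance between mean and mode. Multiplying an inequality by a Lipschitz cutoff, as we do in the last step, is a familiar device from energy estimates for differential equations.

## 4 Conclusion

The Fisher information enters the denoising error as the term that completes a square. The square measures how far the score at the estimate is from the score at the signal, and monotonicity makes it vanish with the noise. This proves the main theorem of sparse code shrinkage from first derivatives alone.

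## References

Blachman, N. M. (1965). The convolution inequality for entropy powers. *IEEE Trans. on Information Theory*, 11:267–271.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.

Darbon, J. and Langlois, G. P. (2021). On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J. of Mathematical Imaging and Vision*, 63. arXiv:2003.05572.

De Bortoli, V., Hutchinson, M., Wirnsberger, P., and Doucet, A. (2024). Target score matching. arXiv:2402.08667.

Hyvärinen, A. (1999). Sparse code shrinkage: Denoising of nongaussian data by maximum likelihood estimation. *Neural Computation*, 11:1739–1768.

Hyvärinen, A. (2008). Optimal approximation of signal priors. *Neural Computation*, 20:3087–3110.

Liang, W., Wen, C., and Lu, J. (2026). The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

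Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23:1661–1674.

Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. on Information Theory*, 57:4857–4879.

## A Proof of Theorems 1 and 2

It suffices to prove Theorem 2. Put

$$u=\nabla f(s),\qquad v=\frac{y-\hat s}{\sigma^2},\qquad w=\nu-\sigma^2u.$$

By (4), $v=\nabla f(\hat s)$. Thus $d=v-u$ and $\hat s-s=\nu-\sigma^2v=w-\sigma^2d$.

The gradient of a differentiable convex function is continuous and monotone: $(\nabla f(a)-\nabla f(b))^T(a-b)\ge0$. For the pairs $(\hat s,s)$ and $(y,\hat s)$, this reads $d^T(w-\sigma^2d)\ge0$ and $(\nabla f(y)-v)^Tv\ge0$. Hence

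$$\sigma^2\|d\|^2\le d^Tw,\qquad \|v\|\le\|\nabla f(y)\|. \tag{7}$$

In particular $\sigma^2\|d\|\le\|w\|$, so $d$ and $v$ are square integrable.

**The exact error.** Fix $y$. The conditional density of $s$ is proportional to $k(s)=\exp(-f(s)-\|y-s\|^2/(2\sigma^2))$, and $\sigma^2\nabla k=wk$. Both $k$ and $\nabla k$ are integrable, since $E\{\|u\|\}<\infty$. Integrating along coordinate lines therefore gives $\int\nabla k=0$, that is,

$$E\{w\mid y\}=0. \tag{8}$$

Since $v$ is a function of $y$, it follows that $E\{\nu v^T\}=\sigma^2E\{uv^T\}$. Thus

$$\begin{aligned}
E\{(\nu-\sigma^2v)(\nu-\sigma^2v)^T\}
&=\sigma^2\mathbf I+\sigma^4E\{vv^T-uv^T-vu^T\}\\
&=\sigma^2\mathbf I-\sigma^4E\{uu^T\}+\sigma^4E\{dd^T\},
\end{aligned}$$

which is (5).

**The remainder.** Write $\nu=\sigma z$ with $z$ standard gaussian. For fixed $(s,z)$ and $\sigma\to0$, we have $y\to s$, and $v$ stays bounded by (7). So $\hat s=y-\sigma^2v\to s$, and $d\to0$ pointwise.

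To control large values of $y$, fix $R>0$ and let $\chi(x)=\min(1,\|x\|/R)$. Multiply the first inequality in (7) by $\chi(y)$. Since $E\{\chi(y)v^Tw\}=0$ by (8),

$$\begin{aligned}
E\{\chi(y)\|d\|^2\}
&\le-\sigma^{-2}E\{\chi(y)\,u^Tw\}\\
&=E\{\chi(y)\|u\|^2\}-\sigma^{-2}E\{[\chi(y)-\chi(s)]\,u^T\nu\}\\
&\le E\{\chi(y)\|u\|^2\}+\frac nR E\{\|u\|\}.
\end{aligned} \tag{9}$$

The equality uses $E\{\chi(s)u^T\nu\}=0$, which holds by independence. The last line uses $|\chi(y)-\chi(s)|\le\|\nu\|/R$, independence, and $E\{\|\nu\|^2\}=n\sigma^2$.

On the other hand, $1-\chi(y)$ vanishes unless $\|y\|\le R$, and then (7) gives $\|d\|\le\|u\|+\max_{\|x\|\le R}\|\nabla f(x)\|$. So $E\{[1-\chi(y)]\|d\|^2\}\to0$ by dominated convergence. Adding (9), whose last integrand involving $y$ is dominated by $\|u\|^2$, we obtain

$$\limsup_{\sigma\to0}E\{\|d\|^2\}\le E\{\chi(s)\|u\|^2\}+\frac nR E\{\|u\|\}. \tag{10}$$

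As $R\to\infty$, $\chi$ decreases to zero pointwise, and the right-hand side tends to zero. Every entry of $E\{dd^T\}$ is at most $E\{\|d\|^2\}$ in absolute value, so (6) follows. ∎

## B Proof of Theorem 3

We use the following standard facts about a finite convex function $F$ on $\mathbb R^n$ (Rockafellar, 1970, Sections 10 and 23–25). It is locally Lipschitz and differentiable almost everywhere. Its subdifferential $\partial F$ is everywhere nonempty, monotone, and bounded on bounded sets. If $F$ is differentiable at $x$ and $x_j\to x$, then any subgradients at the $x_j$ converge to $\nabla F(x)$.

Take $F(x)=f(x)+\lambda\|x\|^2/2$ and write $\partial f(x)=\partial F(x)-\lambda x$. Assume $\lambda\sigma^2\le1/2$, so that the objective in (2) is strongly convex. Define $u,v,w$ as in Appendix A, and put $d=v-u$. Minimality gives $v\in\partial f(\hat s)$. For any $x$ and any $\xi\in\partial f(x)$, monotonicity of $\partial F$ gives

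$$(v-\xi)^T(\hat s-x)\ge-\lambda\|\hat s-x\|^2. \tag{11}$$

Since $y-x-\sigma^2\xi=(\hat s-x)+\sigma^2(v-\xi)$, taking the inner product with $\hat s-x$ yields

$$\|\hat s-x\|\le2\|y-x-\sigma^2\xi\|. \tag{12}$$

With $x=s$, this says $\|\hat s-s\|\le2\|w\|$, so $v$ and $d$ are square integrable. Now (11) with $x=s$ and (12) with $x=y$ give the following replacement for (7):

$$\sigma^2\|d\|^2\le d^Tw+4\lambda\|w\|^2,\qquad \|v\|\le2\|\xi\|\quad\text{for all }\xi\in\partial f(y). \tag{13}$$

The proofs of (8) and (5) are unchanged, because $k$ is locally Lipschitz. By (13), $v$ is bounded for bounded $y$, uniformly in $\sigma$. Hence $\hat s\to s$, and $d\to0$ whenever $f$ is differentiable at $s$, which holds almost surely. As before, $E\{[1-\chi(y)]\|d\|^2\}\to0$.

Finally, the bound (9) gains the term $4\lambda E\{\chi(y)\|z-\sigma u\|^2\}$. By dominated convergence, this adds $4\lambda nE\{\chi(s)\}$ to the right-hand side of (10). That term also vanishes as $R\to\infty$, which proves (6). ∎
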